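# Deciding the Exact Value of Undiscounted zero-sum Stochastic Games in Subexponential Expected Arithmetic Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Search algorithms that bound the value of a zero-sum stochastic game from both sides, such as zsSG-HSVI, rely on discounting to shrink the gap between their bounds, and only guarantee that it becomes small. Undiscounted values can now be approximated in polynomial time, but the known methods for determining them exactly are exponential in the number of states. We give a randomized, always correct algorithm that compares the limit-average, reachability or parity value of a finite game with a threshold, all data being rational. With $n$ states, at most $k$ actions per player and input length $\ell$, it uses an expected $2^{O(\sqrt{n\log n})}\ell^{O(k)}$ unit-cost arithmetic operations. For the limit-average and reachability criteria, combining it with an earlier algorithm gives $2^{O(\sqrt{\ell}\log \ell)}$ for any number of actions. Unit-cost arithmetic amounts to an oracle for PosSLP, for which the problem is known to be hard. As an application, we obtain a heuristic search that needs no discount factor and closes its gap exactly. Whether polynomially many operations suffice remains open.**

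## I. Introduction

Classical heuristic search algorithms, such as A* and LAO* [1], return exact solutions and do not require discounting. Buffet et al. [2] carried heuristic search over to two-player zero-sum stochastic games (zs-SGs) with simultaneous moves and cycles. Their algorithms, zsSG-HSVI and ShapleyGap, maintain bounds $L\le V^*\le U$, and converge because each backup contracts the gap by the discount factor $\gamma$. Both features of the classical algorithms are thus lost: the error is some $\epsilon>0$, and $\gamma<1$ is needed. We ask what it costs to take $\epsilon=0$ and $\gamma=1$ together.

Each requirement alone has recently become tractable. Undiscounted values can be approximated in polynomial time [3]. For games that stop almost surely under all strategies, which include discounted ones, exact comparison with a threshold takes polynomially many arithmetic operations [4]. When both are imposed, the best running time we know of is polynomial in the number $k^n$ of pure stationary strategies [5]. The usual reduction to the discounted case does not help, as it makes both the horizon and the required accuracy doubly exponential.

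Our main contribution, *ShapleyCell*, decides the exact undiscounted value in an expected

$$2^{O(\sqrt{n\log n})}\,\ell^{O(k)}$$

arithmetic operations (Theorem 2). For a fixed number of actions, the dependence on $n$ is that of the classical randomized algorithms for turn-based games [6, 7]. Those algorithms pivot among finitely many pure strategies with rational values. Here, strategies are mixed, values are irrational, and good play may need doubly exponentially small probabilities [8].

We pivot instead among *cells*, *i.e.*, sets of mixed actions whose probabilities agree up to a factor $1+1/(12n)$. Two results make this work:

1. When both players are confined to one cell per state, the game is well conditioned whatever its horizon. It can then be solved in a number of steps that is doubly logarithmic in the horizon and in the accuracy.
2. Although there are exponentially many cells, a bisection rule finds optimal ones after generating only $\ell^{O(k)}$ of them.

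Section II reviews related work and Section III gives background. Section IV presents the algorithm and its analysis. Section V applies it to heuristic search, and Section VI lists open questions.

## II. Related Work

Exact algorithms for undiscounted games were given by Hansen et al. [9], in polynomial time for fixed $n$, and by Oliu-Barton [5], in $k^{O(n)}\mathrm{poly}(\ell)$ bit operations. Asadi and Chatterjee [10] place the threshold problem in $\exists\mathbb R\cap\mathrm{co}\text{-}\exists\mathbb R$. They also show that it is hard for PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit, even with two actions per player. This is why we count arithmetic operations.

The threshold problem for rational stopping games is PosSLP-complete [4, Cor. 33]. Such games have an at most singly exponential horizon, and our bound brings nothing new for them. The approximation algorithm of [3] handles doubly exponential horizons, but exact comparison can require exponentially many digits of the value.

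Subexponential algorithms for turn-based games are due to Ludwig [6] and Halman [7]. They build on the pivoting rules of Kalai [11] and of Matoušek, Sharir and Welzl [12]. Section IV-D adapts these rules, and Clarkson's reweighting [13], with no new idea. Growing a restricted strategy set is the principle of oracle methods [14]. What we add is a rule for growing it with a bounded number of rounds.

Our Newton step is that of Pollatschek and Avi-Itzhak [15], safeguarded by the residual in the spirit of [16]. Charging iterations to a fixed list of scales is inspired by strongly polynomial analyses of strategy iteration [17]. Combining Newton's method with root separation to decide exact questions follows [18]. The stability of games under relative perturbations was shown by Solan [19], and was used with floating-point strategies in [20].

To our knowledge, no bound subexponential in $n$ was available for the exact undiscounted problem, even with two actions and unit-cost arithmetic.

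## III. Background

### A. Stochastic Games and Limit Values

A zs-SG has a set $\mathcal S$ of $n$ states, action sets $\mathcal A^1,\mathcal A^2$ of size at most $k$, transition probabilities $P_{ij}(t|s)$, rewards $r(s,i,j)\in[0,1]$, and an initial state $s_0$. Player 1 maximizes and Player 2 minimizes. The data are rational and listed explicitly, so the input length satisfies $\ell\ge nk$.

Give each state a *stopping rate* $\lambda_s\in(0,1)$, and let $\underline\lambda=\min_s\lambda_s$. The Shapley matrix game of $V\in\mathbb R^{\mathcal S}$ at $s$ is

$$\Gamma^s(V)_{ij}=\lambda_s\, r(s,i,j)+(1-\lambda_s)\sum_t P_{ij}(t|s)V(t).$$

Let $(\mathcal HV)(s)$ be its minimax value. The operator $\mathcal H$ is monotone and is a $(1-\underline\lambda)$-contraction. Its fixed point $V^*\in[0,1]^{\mathcal S}$ is the value of the game [21]. Taking $\lambda_s=1-\gamma$ gives the usual discounted value, multiplied by $1-\gamma$.

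As in [2], bounds $L,U$ are *uniformly improvable* if $\mathcal HL\ge L$ and $\mathcal HU\le U$. Then $L\le V^*\le U$, and Player 1 secures $L$ by playing optimally in each $\Gamma^s(L)$. The same holds for Player 2 and $U$.

Now give each state a rank $\chi(s)\in\{1,\dots,d\}$, with $d\le n$, and use one rate $\lambda_i$ for all states of rank $i$. The *limit value* is

$$v=\lim_{\lambda_1\to0}\cdots\lim_{\lambda_d\to0}V^*.$$

It exists because $V^*$ is a bounded semi-algebraic function of the rates. For $d=1$, it is the limit-average value [22], of which reachability is a special case. The value of a parity objective is a limit value on the same states and actions, with one rank per priority [23, 24].

### B. Model of Computation

We charge one unit for $+,-,\times,\div$, a comparison, or a fair coin flip. There is no unit-cost rounding. Such an algorithm can be simulated with polynomial overhead by a randomized Turing machine with a PosSLP oracle [25].

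### C. Algebraic Bounds

For $N\ge2$, call a set *$N$-definable* if it is defined by a first-order formula over the reals with at most two quantifier blocks, $N$ variables and $N$ atoms, whose polynomials have degree at most 4 and integer coefficients of at most $2^N$ bits.

Quantifier elimination [26, Th. 14.16] describes such a set by the signs of $2^{\mathrm{poly}(N)}$ nonzero integer polynomials, of degree and bit size $2^{\mathrm{poly}(N)}$. If the set has empty interior, their product vanishes on it. This gives the following.

**Fact 1.** *There is an integer constant $c_0$ such that, with $D=2^{N^{c_0}}$, every $N$-definable set with empty interior lies in the zero set of a nonzero integer polynomial of total degree at most $D$, whose coefficients have absolute sum at most $2^D$.*

A nonzero root of such a univariate polynomial has modulus at least $2^{-D}$. Hence an $N$-definable number is either $0$ or at least $2^{-D}$ in absolute value.

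Bounds of the next kind are known [9, 24]. Appendix A proves the form we use.

**Lemma 1.** *Let $g:(0,1)^d\to[-1,1]$ be continuous with an $N$-definable graph, and let $g_0$ be its iterated limit. Then $g_0=0$ or $|g_0|\ge2^{-D}$. Moreover, for $\epsilon\in(0,1)$ and $u=(\epsilon/(4D))^D$, the rates $\lambda_i=u^{(D+1)^{i-1}}$ satisfy $|g(\lambda)-g_0|\le\epsilon$.*

## IV. Algorithm and Convergence Proof

The rates are fixed until Theorem 2, and may be extremely small.

### A. Restricting the Mixed Actions

**Example 1.** *In the Big Match with rate $\lambda$, the value is $1/2$, and Player 1 should choose the absorbing action with probability $\lambda/(1+\lambda)$. Using probability $c\lambda$ instead guarantees $\min(c,1)/(1+c)$ in the limit. An additive error of order $\lambda$ can thus lose the whole value, whereas a small relative error loses little.*

We therefore use a geometric grid. For an integer $b$ chosen later, set

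$$\eta=\frac1{12n},\qquad \theta_j=(1+\eta)^{-j}\quad(0\le j\le 2^b),\qquad \tau=\theta_{2^b}.$$

We assume $k\tau\le1$. Each $\theta_j$ is computed in $O(b)$ operations.

A *piece* is a nonempty set of mixed actions of the form $\{x:\alpha_i\le x_i\le\beta_i\ \forall i\}$, where $\alpha_i<\beta_i$ are grid points. The *root* piece has $[\alpha_i,\beta_i]=[\tau,1]$ for all $i$. A *cell* has $\beta_i=(1+\eta)\alpha_i$ for all $i$.

Given nonempty polytopes $X_s,Y_s$ of mixed actions at each state, the restricted game has the operator

$$(\mathcal H_{X,Y}V)(s)=\max_{x\in X_s}\min_{y\in Y_s}x^\top\Gamma^s(V)y .$$

This is again a monotone $(1-\underline\lambda)$-contraction, and we write $V^{X,Y}$ for its fixed point. By convexity, the maximum and minimum commute. For pieces, a saddle point is given by linear programs with $O(k)$ variables and constraints. Enumerating their bases takes $2^{O(k)}$ operations.

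Mixing any $x$ with the uniform distribution, with weight at most $k\tau$, moves it into the root piece. This changes payoffs in $[0,1]$ by at most $k\tau$. Therefore

$$\|V^{\mathrm{root},\mathrm{root}}-V^*\|_\infty\le k\tau/\underline\lambda. \tag{1}$$

### B. Conditioning Without Discounting

In this subsection and the next, all $X_s$ and $Y_s$ are cells.

Add a terminal state $\dagger$, and let $p(t|s,i,j)=(1-\lambda_s)P_{ij}(t|s)$ and $p(\dagger|s,i,j)=\lambda_s$. Extend $p$ bilinearly to mixed actions. Sums over $t$ include $\dagger$, where all functions are taken to be $0$.

Fix reference points $\bar x_s\in X_s$ and $\bar y_s\in Y_s$. Let $\bar p$ be the Markov chain they induce, $\bar P$ its restriction to $\mathcal S$, and $G=(I-\bar P)^{-1}$. The entry $G(s,u)$ is the expected number of visits to $u$ from $s$. With $\mu_u=G(u,u)$, we thus have $G(s,u)\le\mu_u\le1/\underline\lambda$. Define

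$$|f|_\mu=\sum_s\mu_s|f(s)|,\qquad \|w\|_*=|(I-\bar P)w|_\mu,$$

$$\mathrm{var}(w)=\sum_s\mu_s\sum_t\bar p(t|s)\,|w(t)-w(s)|.$$

**Lemma 2.** *For all $w$, $\|w\|_\infty\le\|w\|_*$ and $\mathrm{var}(w)\le2n\|w\|_*$.*

*Proof.* Write $w=Gf$. The first claim follows from $G(s,u)\le\mu_u$. For the second, the triangle inequality reduces the task to proving $\mathrm{var}(g)\le2n\mu_u$ for $g=G(\cdot,u)$.

We have $g\ge0$ and $g\ge\bar Pg$. Fix $s$, and let $g'=\min(g,g(s))$. Then $e=(I-\bar P)g'$ is nonnegative, so

$$g(s)=(Ge)(s)\ge\mu_se(s)=\mu_s\sum_t\bar p(t|s)\,(g(s)-g(t))^+ .$$

Since $g(s)\ge(\bar Pg)(s)$, the expected increase of $g$ from $s$ is at most its expected decrease. State $s$ thus contributes at most $2g(s)\le2\mu_u$ to $\mathrm{var}(g)$. □

In this norm, Shapley's operator is nearly affine on cells.

**Corollary 1.** *Let $X'_s\subseteq X_s$ and $Y'_s\subseteq Y_s$ be nonempty polytopes, and let $R(V)=\mathcal H_{X',Y'}V-V$. For all $V,V'$,*

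$$\big|R(V)-R(V')+(I-\bar P)(V-V')\big|_\mu\le\tfrac12\|V-V'\|_* . \tag{2}$$

*In particular,*

$$\tfrac12\|V-V^{X',Y'}\|_*\le|R(V)|_\mu\le\tfrac32\|V-V^{X',Y'}\|_* . \tag{3}$$

*Proof.* Let $w=V-V'$. For mixed actions $x,y$,

$$\big[x^\top\Gamma^s(V)y-V(s)\big]-\big[x^\top\Gamma^s(V')y-V'(s)\big]=\sum_tp(t|s,x,y)\,(w(t)-w(s)). \tag{4}$$

Within the cells, $|p(t|s,x,y)-\bar p(t|s)|\le3\eta\,\bar p(t|s)$. So (4) differs from the constant $-((I-\bar P)w)(s)$ by at most $3\eta\sum_t\bar p(t|s)|w(t)-w(s)|$. This bound is uniform in $x$ and $y$, so it also holds for the difference $R(V)(s)-R(V')(s)$ of the two max-min values.

Summing with weights $\mu_s$ gives $3\eta\,\mathrm{var}(w)\le\frac12\|w\|_*$, which proves (2). Taking $V'=V^{X',Y'}$ gives (3). □

### C. Solving a Game on Cells

Inequality (2) yields one bit of accuracy per step, but we need exponentially many bits. Newton's method can supply them. Because the local games may be arbitrarily close to degenerate, we analyze it through the scales at which it can be slow.

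For a finite set $\Sigma$ of positive numbers, let

$$\psi(\delta)=\max_{a\in\Sigma}\min\{a,\ \delta^2/a\},$$

with $\psi=0$ if $\Sigma$ is empty.

**Lemma 3.** *Suppose that all positive singular values of a matrix $B$ lie in $\Sigma$, and let $\delta>0$. If $\|\xi\|_2,\|\zeta\|_2\le c$ and $\|B^\top\xi\|_2,\|B\zeta\|_2\le c\delta$, then $|\xi^\top B\zeta|\le2c^2\psi(\delta)$.*

*Proof.* Every singular value $a$ satisfies $a\le\psi(\delta)(1+a^2/\delta^2)$, as the cases $a\le\delta$ and $a>\delta$ show. Expanding in singular vectors and applying Cauchy–Schwarz gives

$$|\xi^\top B\zeta|\le\psi(\delta)\big(\|\xi\|_2\|\zeta\|_2+\|B^\top\xi\|_2\|B\zeta\|_2/\delta^2\big).\qquad\square$$

**Lemma 4.** *Let $C\ge2$, let $m\ge1$ be an integer, and suppose $0\le\delta_{t+1}\le\min\{\delta_t/2,\ C\psi(\delta_t)\}$ for all $t$. Then $\delta_T\le2^{-2^m}\delta_0$ for some $T=O(1+|\Sigma|(m+\log C))$.*

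*Proof.* We may assume that $\Sigma$ is nonempty. Charge step $t$ to an $a\in\Sigma$ attaining $\psi(\delta_t)$. Fix $a$, and consider the nonincreasing sequence $z_t=C\delta_t/a$. A step charged to $a$ satisfies

$$z_{t+1}\le\min\{C^2,\ z_t/2,\ z_t^2\}\quad\text{and}\quad\delta_{t+1}\le z_t\delta_t.$$

After $O(\log C)$ such steps, $z\le1/2$. After $m$ more, $z\le2^{-2^m}$, and the next one gives the conclusion. The pigeonhole principle bounds $T$. □

**Proposition 1.** *If all $X_s,Y_s$ are cells and $\epsilon\in(0,1)$, a vector within $\epsilon$ of $V^{X,Y}$ in sup norm can be computed in $2^{O(k)}\,\mathrm{poly}(n)\,\log\log\frac{4n}{\underline\lambda\epsilon}$ operations.*

*Proof.* Let $V^\circ=V^{X,Y}$, $R(V)=\mathcal H_{X,Y}V-V$ and $\delta(V)=|R(V)|_\mu$. From the current vector $V$, with $\delta=\delta(V)>0$, compute two candidates:

- $V^+=V+GR(V)$;
- the value $W$ of the stationary pair $(x,y)$, where $(x_s,y_s)$ is a saddle point of $\Gamma^s(V)$ on $X_s\times Y_s$.

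Move to the candidate with the smaller residual. Applying (2) to $V^+$ and $V$ gives $\delta(V^+)\le\delta/2$. It remains to bound $\delta(W)$.

Fix a state $s$, and put

$$A^\circ_s=\Gamma^s(V^\circ)-V^\circ(s)\mathbf 1\mathbf 1^\top,\qquad A_s=\Gamma^s(V)-(\mathcal H_{X,Y}V)(s)\mathbf 1\mathbf 1^\top .$$

Let $F$ and $F'$ be the faces of $X_s$ and $Y_s$ that contain $x_s$ and $y_s$ in their relative interiors. The linear function $x'\mapsto x'^\top A_sy_s$ attains its maximum over $X_s$, which is $0$, at $x_s$. It therefore vanishes on the linear span of $F$. Likewise, $y'\mapsto x_s^\top A_sy'$ vanishes on the span of $F'$.

We now rescale. Let $T=\mathrm{diag}(\bar x_s)$, $T'=\mathrm{diag}(\bar y_s)$, $\xi=T^{-1}x_s$ and $\zeta=T'^{-1}y_s$, so that $\|\xi\|_2,\|\zeta\|_2\le2\sqrt k$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of $T^{-1}F$ and $T'^{-1}F'$. Define

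$$B^\circ=\mu_s\Pi TA_s^\circ T'\Pi',\qquad B=\mu_s\Pi TA_sT'\Pi'.$$

Then $B\zeta=0$, $B^\top\xi=0$ and $\xi^\top B^\circ\zeta=\mu_s\,x_s^\top A_s^\circ y_s$.

The matrix $B^\circ$ depends only on $(s,F,F')$, and not on the iteration. A cell has at most $3^k$ faces. So the set $\Sigma$ of positive singular values of all possible matrices $B^\circ$ has at most $nk9^k$ elements. The algorithm never computes this set.

By (4), Lemma 2 and (3), the entries of $\mu_sT(A_s-A_s^\circ)T'$ have absolute sum at most

$$\mathrm{var}(V-V^\circ)+\delta\le5n\delta.$$

This also bounds the spectral norm of $B-B^\circ$. Lemma 3 thus applies to $B^\circ$ with $c=10n\sqrt k$, and gives

$$\mu_s|x_s^\top A_s^\circ y_s|\le200n^2k\,\psi(\delta).$$

The numbers $x_s^\top A_s^\circ y_s$ are the residuals of $V^\circ$ in the game restricted to the singletons $\{x_s\},\{y_s\}$, whose value is $W$. Using (3) for the cells and then for these singletons,

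$$\delta(W)\le\tfrac32\|W-V^\circ\|_*\le3\sum_s\mu_s|x_s^\top A_s^\circ y_s|\le600n^3k\,\psi(\delta).$$

Start from $V=0$, for which $\delta\le n/\underline\lambda$. Stop when $\delta\le\epsilon/2$, which suffices by Lemma 2 and (3). Lemma 4 bounds the number of iterations, and each costs $2^{O(k)}\mathrm{poly}(n)$ operations. □

### D. Choosing Among Listed Cells

We now optimize for Player 1, with arbitrary fixed pieces $Y_s$ for Player 2. Write

$$\phi_s(X,V)=\max_{x\in X}\min_{y\in Y_s}x^\top\Gamma^s(V)y.$$

A *menu* $M$ is a finite set of pairs $(s,X)$, with $X$ a piece, containing at least one pair per state. A *selection* has exactly one pair per state. Let $V^M$ be the fixed point of

$$V(s)=\max_{(s,X)\in M}\phi_s(X,V).$$

Enlarging the available pieces cannot decrease $V^M$. Choosing a maximizer at each state gives an *optimal* selection $\sigma\subseteq M$, that is, one with $V^\sigma=V^M$.

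Let $\omega(M)=\sum_sV^M(s)$, with $\omega=-\infty$ for a set that misses a state. Call $(s,X)$ *improving at $V$* if $\phi_s(X,V)>V(s)$. For a pair $e$, let $M[e]$ be $M$ with all pairs at the state of $e$ replaced by $e$. Iterating the monotone operators gives two standard properties:

- **(P1)** If no element of $M$ is improving at $V$, then $V^M\le V$.
- **(P2)** If $e$ is improving at $V^\sigma$ for a selection $\sigma$, then $\omega(\sigma[e])>\omega(\sigma)$.

We count two primitives, implemented in Section IV-F. An *evaluation* produces a representation of $V^\sigma$ for a selection of cells. A *test* decides whether a pair is improving at such a vector.

**Lemma 5** (*Cf.* [11, 12, 13])**.** *An optimal selection of a menu $M$ of cells can be found with an expected $2^{O(\sqrt{n\log n})}\mathrm{poly}(|M|)$ evaluations, tests and other operations.*

*Proof. Small menus.* For an evaluated selection $\sigma\subseteq M$, define $\mathrm{RF}(M,\sigma)$ as follows.

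1. If $M=\sigma$, return $\sigma$.
2. Draw $e$ uniformly from $M\setminus\sigma$, and let $\sigma'=\mathrm{RF}(M-e,\sigma)$.
3. If $e$ is not improving at $V^{\sigma'}$, return $\sigma'$.
4. Otherwise, evaluate $\sigma'[e]$ and return $\mathrm{RF}(M[e],\sigma'[e])$.

Step 3 is correct by (P1). In step 4, (P2) shows that every optimal selection of $M$ contains $e$, so this step is correct too.

Call $e\in M$ *forced* if $\omega(M-e)<\omega(\sigma)$. Forced elements belong to $\sigma$ and to every optimal selection, and they remain forced in both recursive calls. Consider a call with at least $n-h$ forced elements and with $|M\setminus\sigma|=j$. We claim that, for every $a>0$, one plus its expected number of evaluations is at most

$$T(h,j)=(1+a)^h\prod_{i=1}^j\Big(1+\frac1{ai}\Big).$$

This is clear for $j=0$. Otherwise, fix an optimal selection $\sigma^*$. List $\sigma^*\setminus\sigma$ as $e_1,\dots,e_{h'}$, where $h'\le h$, in nondecreasing order of $\omega(M-e_i)$. Step 4 occurs only if $e=e_i$ for some $i$. In that case $\omega(\sigma'[e])>\omega(M-e_i)$, so $e_1,\dots,e_i$ all become forced. Both recursive calls have at most $j-1$ elements outside their selection. By induction, the quantity to bound is at most

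$$T(h,j-1)+\frac1j\sum_{i=1}^hT(h-i,j-1)\le T(h,j).$$

Optimizing $a$ gives $T(n,j)\le\exp\big(2\sqrt{n(1+\ln j)}\big)$. The initial call and each evaluation account for at most $j$ tests.

*Large menus.* Fix a selection $\sigma_0\subseteq M$, and give every element weight 1. In each round, draw $6n^2$ elements independently in proportion to their weights, and run RF on them together with $\sigma_0$. Stop if no element of $M$ is improving at the resulting value. Otherwise, if the improving elements carry at most a $1/(3n)$ fraction of the weight, double their weights.

Among $6n^2+1$ draws, at most $n$ have the property that deleting them lowers $\omega$. By symmetry and (P2), the expected fraction of improving weight is at most $n/(6n^2+1)$. So each round stops or doubles with probability at least $1/2$.

By (P1), every doubling affects an element of $\sigma^*$. After $t$ doublings, we thus have $2^{t/n}\le|M|e^{t/(3n)}$, which gives $t\le3n\ln|M|$. □

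### E. Generating the Cells

Listing all cells would be too expensive, since each coordinate has $2^b$ grid intervals. We fix the coordinates one at a time.

A piece has *level $i$* if its first $i$ coordinates are each confined to one grid interval and the others range over $[\tau,1]$. The root has level 0, and pieces of level $|\mathcal A^1|$ are cells. The *children* of a piece $X$ of level $i$ are the nonempty sets

$$X_j=X\cap\{\theta_j\le x_{i+1}\le\theta_{j-1}\},\qquad 1\le j\le2^b.$$

They cover $X$. By convexity, their indices form an interval, whose ends are found by binary search. If $(s,X)$ is improving, then so is one of its children. Such a child is found with $O(b)$ tests by halving the index range, since a union of consecutive children is a piece.

**Algorithm 1: ShapleyCell (Player 1's side)**

```
Fct Solve(M, i)                 /* all pieces in M have level i */
    if i = |A¹| then
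        return an optimal selection of M            /* Lemma 5 */
    for (s,X) ∈ M do
        J(s,X) ← {first and last index of a child of X}
    loop
        σ ← Solve({(s,X_j) : (s,X) ∈ M, j ∈ J(s,X)}, i+1)
        if no element of M is improving at V^σ then
            return σ
        for each (s,X) ∈ M that is improving at V^σ do
            find j such that (s,X_j) is improving at V^σ
            let j′ < j < j″ be the neighbors of j in J(s,X)
            add ⌊(j′+j″)/2⌋ to J(s,X)
```

The algorithm adds the midpoint of the gap that contains an improving child, and not that child itself. This choice is what bounds the number of rounds.

**Lemma 6.** *$\mathrm{Solve}(M,i)$ returns a selection of cells $\sigma$ with $V^\sigma=V^M$, after at most $nb+1$ rounds of its loop.*

*Proof.* We use downward induction on $i$, starting from Lemma 5. In each round, $V=V^\sigma$ is the value of the menu of listed children. Hence $V\le V^M$, and no listed child is improving at $V$. In particular, the index $j$ found by the algorithm is not listed, so its two neighbors exist. If the loop stops, then $V=V^M$ by (P1).

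The menu of *all* children also has value $V^M$. Fix an optimal selection of that menu, and say that at state $s$ it uses child $j_s$ of the piece $X^s$. Consider a round that does not stop. Then $V\ne V^M$, so by (P1) there is a state $s$ at which $(s,X^s_{j_s})$ is improving. The pair $(s,X^s)$ is then improving as well, and the algorithm finds an improving child $j$ for it.

The set

$$K=\Big\{x\in X^s:\ \min_{y\in Y_s}x^\top\Gamma^s(V)y>V(s)\Big\}$$

is convex. It meets children $j$ and $j_s$, and therefore every child between them. It meets no listed child. So $j$ and $j_s$ lie strictly inside the same gap of $J(s,X^s)$, and the algorithm halves that gap.

The gap containing $j_s$ initially has length at most $2^b$, and a gap of length 1 has no interior index. This event can thus occur at most $b$ times for each of the $n$ states. □

Each level multiplies the size of the menu by at most $nb+2$ and the number of calls by at most $nb+1$. Started from the root piece at every state, Algorithm 1 therefore finds cells $X$ with $V^{X,Y}=V^{\mathrm{root},Y}$ at expected cost

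$$Q=2^{O(\sqrt{n\log n})}(nb+2)^{O(k)}, \tag{5}$$

counting evaluations and tests as unit steps. By symmetry, the same holds for Player 2 against fixed pieces of Player 1.

### F. Exact Tests and Main Results

**Theorem 1.** *Let $N\ge\ell$ and $\epsilon=2^{-2^N}$. Suppose the rates are given rational numbers whose numerators and denominators have at most $2^N$ bits. A randomized, always correct algorithm computes uniformly improvable bounds $L,U$ with $\|U-L\|_\infty\le\epsilon$ in an expected $2^{O(\sqrt{n\log n})}N^{O(k)}$ arithmetic operations.*

*Proof.* Let $\epsilon'=\epsilon\underline\lambda/4$. Since $\tau\le2^{-\eta2^b}$, some $b=O(N)$ gives $k\tau/\underline\lambda\le\epsilon'/2$.

Run Algorithm 1 for Player 1 against the root pieces of Player 2. To evaluate a selection of cells $X$, run Algorithm 1 for Player 2 against $X$. This returns cells $Y$ with $V^{X,Y}=V^{X,\mathrm{root}}$. Every vector used by either run is thus represented by a pair of selections of cells.

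Each test asks for the sign of a number

$$z=\max_{x\in X'}\min_{y\in Y'}x^\top\Gamma^s(V^{X,Y})y-V^{X,Y}(s),$$

where $X',Y'$ are pieces. This number is $\mathrm{poly}(N)$-definable. Indeed, one quantifies existentially over the fixed point and the saddle points, and universally over deviations. The grid points and rates have $2^{O(N)}$ bits.

By Fact 1, $z=0$ or $|z|\ge\kappa$, for an explicit $\kappa=2^{-2^{\mathrm{poly}(N)}}$. Moreover, $z$ is 2-Lipschitz in $V^{X,Y}$. Approximating that vector within $\kappa/8$ therefore decides the test exactly, ties included. By Proposition 1, this takes $2^{O(k)}\mathrm{poly}(N)$ operations. With (5), the total expected cost is $O(Q^2)\,2^{O(k)}\mathrm{poly}(N)$.

The final cells have value $V^{\mathrm{root},\mathrm{root}}$. Compute a vector $V$ within $\epsilon'/2$ of it. By (1), $\|V-V^*\|_\infty\le\epsilon'$, and hence $\|\mathcal HV-V\|_\infty\le2\epsilon'$. Set $L=V-\epsilon/2$ and $U=V+\epsilon/2$. Then

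$$\mathcal HL\ge\mathcal HV-(1-\underline\lambda)\epsilon/2\ge L,$$

and similarly $\mathcal HU\le U$. □

**Theorem 2.** *Consider a zs-SG with rational data, $n$ states and at most $k$ actions per player, a rank function, and a rational $q\in[0,1]$, of total length $\ell$. A randomized, always correct algorithm decides whether $v(s_0)<q$, $v(s_0)=q$ or $v(s_0)>q$ in an expected*

$$2^{O(\sqrt{n\log n})}\,\ell^{O(k)}$$

*arithmetic operations. This covers the limit-average, reachability and parity values.*

*Proof.* As a function of $(\lambda_1,\dots,\lambda_d)$, the quantity $g=V^*(s_0)-q$ is continuous and has a $\mathrm{poly}(\ell)$-definable graph. Let $\kappa=2^{-D}$ be the bound of Lemma 1, and take the rates that it provides for accuracy $\kappa/8$. They have $2^{\mathrm{poly}(\ell)}$ bits, and repeated squaring computes them in $\mathrm{poly}(\ell)$ operations.

Apply Theorem 1 with $N=\mathrm{poly}(\ell)$ large enough for these rates and for a gap of at most $\kappa/8$. Then $L(s_0)-q$ is within $\kappa/4$ of $v(s_0)-q$, which is either $0$ or at least $\kappa$ in absolute value. Comparing $L(s_0)-q$ with $\pm\kappa/2$ gives the answer. □

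Every cell game is solved from scratch. For fixed $k$, each comparison therefore involves numbers built from the input by $\mathrm{poly}(\ell)$ operations, and all PosSLP queries have polynomial size.

**Corollary 2.** *For the limit-average and reachability criteria, the same decision takes an expected*

$$2^{O(\sqrt{n\log n})}\,\ell^{O(\min\{n,k\})}\le2^{O(\sqrt\ell\log\ell)}$$

*arithmetic operations, whatever the number of actions.*

*Proof.* If $k\le n$, use Theorem 2. Otherwise, use the algorithm of [5], which computes the limit-average value exactly in time polynomial in $k^n$ and $\ell$. Finally, $\min\{n,k\}\le\sqrt\ell$ because $\ell\ge nk$. □

## V. Exact Heuristic Search

We return to the setting of [2], now with the limit-average criterion. The game is finite but given implicitly. *Expanding* a state reveals its rewards and transitions, along with rational heuristics $0\le L_0(t)\le v(t)\le U_0(t)\le1$ for its successors.

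Let $E\ni s_0$ be the set of expanded states, and let $\partial E$ be the set of their unexpanded successors. Making each $t\in\partial E$ absorbing, with reward $L_0(t)$ or $U_0(t)$, defines a pessimistic and an optimistic game. Their limit values satisfy

$$v_E^L(s_0)\le v(s_0)\le v_E^U(s_0).$$

To see this, note that for any rate the absorbing rewards $V^*(t)$ reproduce $V^*$ on $E$. The value is monotone and 1-Lipschitz in these rewards, so the inequalities follow by letting the rate tend to $0$.

Let $g(\lambda)$ be the difference between the values of the two games at $s_0$, and $g_0=v_E^U(s_0)-v_E^L(s_0)$ its limit. Starting from $E=\{s_0\}$, the search repeats three steps.

1. Apply Lemma 1 to $g$, with $\kappa=2^{-D}$ and accuracy $\kappa/8$. Solve both games at the resulting rate by Theorem 1, with gap at most $\kappa/8$. This estimates $g_0$ within $3\kappa/8$ and so decides whether $g_0=0$. If it is, stop.
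2. As in zsSG-HSVI, let each player act optimistically. Player 1 uses the strategy $x$ that secures the computed lower bound of the optimistic game. Player 2 uses the strategy $y$ that secures the computed upper bound of the pessimistic game.
3. Compute the probability $\rho(t)$ that $(x,y)$ reaches each $t\in\partial E$ before stopping. Expand a state maximizing $\rho(t)\,(U_0(t)-L_0(t))$.

**Corollary 3.** *The search terminates with $v_E^L(s_0)=v(s_0)=v_E^U(s_0)$. Each state selected in step 3 satisfies*

$$\rho(t)\,(U_0(t)-L_0(t))\ge \frac{g_0}{2|\partial E|}>0.$$

*If the part of the game generated by the search always has at most $n$ states, $k$ actions per player and description length $\ell$, then the expected total cost is $2^{O(\sqrt{n\log n})}\ell^{O(k)}$ arithmetic operations.*

*Proof.* Suppose $g_0>0$, so that $g_0\ge\kappa$. Under $(x,y)$, the two games have the same trajectories, and their rewards differ only on $\partial E$. The guarantees of $x$ and $y$ then give

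$$\sum_{t\in\partial E}\rho(t)(U_0(t)-L_0(t))\ge g(\lambda)-\kappa/4\ge g_0-3\kappa/8\ge g_0/2.$$

A new state is therefore expanded in every round that does not stop, and there are at most $n$ rounds. Theorem 1 bounds the cost of each. □

Applying Theorem 2 to either final game then compares the true value $v(s_0)$ with any rational threshold. We make no claim that $E$ is as small as possible.

## VI. Conclusion and Future Work

Exact undiscounted values can be decided with subexponentially many arithmetic operations in expectation. Once the mixed actions are known up to small relative error, the horizon enters the cost only through its double logarithm. Finding them to that precision reduces to a finite pivoting problem, of polynomial size when $k$ is fixed. The result is theoretical, and we report no experiments.

*a) Polynomial bounds:* We do not obtain a polynomial bound, and so do not settle whether the undiscounted problem is PosSLP-complete. For fixed $k$, the only superpolynomial step is Lemma 5. A polynomial method for choosing among listed cells would settle that case.

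*b) Many actions:* The factor $\ell^{O(k)}$ comes from bisecting one coordinate at a time and from counting and enumerating faces and bases. Removing it would extend Corollary 2 to parity objectives.

*c) Derandomization:* Random choices occur only in Lemma 5. We do not know a deterministic subexponential bound.

## Appendix A: Proof of Lemma 1

The graph of $g$ has empty interior. By Fact 1, it lies in the zero set of a nonzero polynomial $\sum_\alpha\lambda^\alpha Q_\alpha(z)$ of total degree at most $D$, with absolute coefficient sum at most $2^D$. Among the exponents with $Q_\alpha\ne0$, let $\alpha^0$ be the lexicographically smallest, comparing $\alpha_d$ first. For $0<u<2^{-D}$, consider the connected region

$$\Omega_u=\{\lambda:\ 0<\lambda_1\le u,\ \ 0<\lambda_{i+1}\le\lambda_i^{D+1}\ \text{ for }i<d\}.$$

Let $\alpha\ne\alpha^0$ be another exponent with $Q_\alpha\neq0$, and let $i$ be the largest index at which they differ, so that $\alpha_i>\alpha_i^0$. On $\Omega_u$, the monomial $\lambda^{\alpha-\alpha^0}$ is at most $\lambda_1\le u$ if $i=1$, and at most $\lambda_i\lambda_{i-1}^{-D}\le u$ otherwise. Dividing the polynomial identity by $\lambda^{\alpha^0}$ and using $|g|\le1$ gives

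$$|Q_{\alpha^0}(g(\lambda))|\le u\,2^D<1\qquad\text{on }\Omega_u. \tag{6}$$

So the nonzero integer polynomial $Q_{\alpha^0}$ is not constant. Its leading coefficient has modulus at least 1, so $g(\lambda)$ lies within $(u2^D)^{1/D}=2u^{1/D}$ of one of its at most $D$ complex roots.

The image $g(\Omega_u)$ is an interval covered by these discs, and thus has length at most $4Du^{1/D}$. The iterated limit can be taken inside $\Omega_u$, so $g_0$ belongs to the closure of this interval. Choosing $u=(\epsilon/(4D))^D$ proves the second claim.

By (6), we also have $|Q_{\alpha^0}(g_0)|\le u2^D$ for every small $u$. Hence $g_0$ is a root of $Q_{\alpha^0}$, which proves the first claim. □
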